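# How Far Can a Treecode Beat Nystrom? Bounds for Gaussian Kernels on the Line

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treecode of rank $s$ can be more accurate than every global approximation of rank $s$ when the singular values of the off-diagonal blocks $G$ are much smaller than those of the kernel matrix $K$. March et al. measured this ratio and bounded it by one. We study $\rho(s)=\sigma_{s+1}(G)/\sigma_{s+1}(K)$ for the Gaussian kernel.

Take distinct points on a line, cut them at any position, and let $\Delta$ be their diameter divided by their smallest gap. We prove that $\rho(s)\le\Delta^{O(1)}e^{-s/9}$ at every bandwidth. When the bandwidth is at least a fixed fraction of the diameter, the rate improves to $4^{-s}$.

Three examples limit further improvement. For $N$ equispaced points, such wide bandwidths and $s\le N^{2/3}/2$, no bisection beats $4^{-s}$ by more than a polynomial factor in $N$. The exponential gain can disappear when $\log\Delta$ is much larger than $s$. On a grid in dimension $d\ge2$, with bandwidth equal to the spacing, every balanced split has $\rho(s)$ bounded below for ranks up to order $N^{1-1/d}$.

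## 1. INTRODUCTION

Let $\mathcal X$ be a set of $N$ distinct points and let $h>0$. The Gaussian kernel matrix has entries

$$K(x,y)=\exp\big(-\|x-y\|^2/2h^2\big),\qquad x,y\in\mathcal X. \tag{1}$$

Splitting $\mathcal X$ into sources $A$ and targets $B$ produces the off-diagonal block $G=K(B,A)$. Our subject is

$$\rho(s)=\frac{\sigma_{s+1}(G)}{\sigma_{s+1}(K)},\qquad 1\le s<N. \tag{2}$$

**Motivation.** March, Xiao, Tharakan, Yu and Biros [10] compare their treecode, ASKIT, with Nystrom methods through a parameter $\gamma$ that bounds (2). They prove $\gamma\le1$ and observe small ratios in experiments. Their analysis leaves open whether a gain is guaranteed, and how large it can be.

Cross-validation visits many bandwidths, so a guarantee should not depend on $h$. Fast decay of $\sigma_{s+1}(G)$ does not supply one, because the denominator of (2) can be arbitrarily small. The two spectra must be compared on the same point set.

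**Contributions.** We prove that $\rho(s)$ is exponentially small on the line, uniformly in $h$, once $s$ exceeds a constant multiple of $\log\Delta$ (§3). No sampling model or density assumption is needed. We then give three lower bounds (§4). In the table, $D$ is the diameter.

| Data and split | Bandwidth | Bound on $\rho(s)$ |
|---|---|---|
| line, any cut | any | $\le\Delta^Ce^{-s/9}$ |
| line, any cut | $h\ge D$ | $\le\Delta^C4^{-s}$ |
| equispaced line, any bisection, $s\le N^{2/3}/2$ | $h\ge D$ | $\ge N^{-C}4^{-s}$ |
| a set on the line with $\Delta\le e^\Lambda$, median cut, even $s\ge10$, $s\le\Lambda\le s^2$ | $h\ge D$ | $\ge s^{-C}e^{-Cs^2/\Lambda}$ |
| grid, $d\ge2$, any balanced split, $s<c_dN^{1-1/d}$ | grid spacing | $\ge3^{-d}/2$ |

**Related work.** The best earlier bound on (2) that we know for arbitrary data is $\rho\le1/2$, which holds for every positive definite matrix [15]. Expansions of the Gaussian give absolute error bounds [6, 16], and on the line these can be independent of $h$ [9]. They do not give bounds relative to $\sigma_{s+1}(K)$. Beckermann and Townsend [2] compare singular values of a single matrix with displacement structure. Barthelmé and Usevich [1] describe the spectrum for a fixed point set as $h\to\infty$.

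We borrow three tools. The Harish-Chandra–Itzykson–Zuber (HCIZ) formula [8] was applied to Gaussian interpolation by Yarotsky [17], and Lemma 6 below is close in spirit to [1, 17]. The projection between unitary groups is Neretin's [11]. Constrained equilibrium measures are due to Rakhmanov [12]. The main new steps are Lemmas 7 and 9.

**Limitations.** The constant $1/9$ is not sharp, and we do not optimize the power of $\Delta$. As in the theory of [10], we compare methods at equal rank and without neighbor pruning. Our upper bound concerns $\rho$, which can be smaller than $\gamma$. It does not cover errors from row sampling or nested skeletons.

**Notation.** We write $\delta$ for the smallest distance between points and $\Delta=D/\delta$ for the *spread*. On the line, $N\le\Delta+1$. A *cut* is a split with all of $A$ to the left of all of $B$. Matrix norms are spectral, and singular values beyond the size of a matrix are zero. The letter $C$ denotes absolute constants that may change between occurrences.

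## 2. METHODOLOGY

### 2.1 Nystrom Methods

A Nystrom method with $s$ landmarks returns a matrix of rank at most $s$. Its error is therefore at least $\sigma_{s+1}(K)$, however the landmarks are chosen.

### 2.2 Treecodes

A treecode bisects the points recursively. It keeps the diagonal blocks of the leaves and approximates each block joining two siblings with rank at most $s$. Its error is at least $\sigma_{s+1}(G)$, where $G$ comes from the first split.

We use two consequences of rank-revealing factorization [7] for a matrix $M$ with at most $N$ rows and columns. First, $M$ has an interpolative decomposition (ID) on at most $s$ of its columns with error at most $N\sigma_{s+1}(M)$. Second,

$$\max_{M'}\sigma_q(M')\le\sigma_q(M)\le N^2\max_{M'}\sigma_q(M'), \tag{3}$$

where $M'$ ranges over the $q\times q$ submatrices of $M$.

## 3. THEORY

**Relation to $\gamma$.** In [10], the singular values of $K(B,A)$ are divided by those of $K(\mathcal X,A)$, and $\gamma$ is the largest such ratio in the tree. Since $K(\mathcal X,A)$ is a submatrix of $K$, we have $\gamma(s+1)\ge\rho(s)$ for the first split. All our lower bounds therefore apply to $\gamma$.

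**Main bound.**

THEOREM 1. *Let $\mathcal X\subset\mathbb R$ consist of $N\ge3$ distinct points. For every cut, every $h>0$ and every $1\le s<N$,*

$$\boxed{\rho(s)\le\Delta^C\min\Big\{e^{-s/9},\ e^{4D^2/h^2}\,4^{-s}\Big\}.} \tag{4}$$

The proof is in §6. The difficult range is $D/h\gtrsim\sqrt s$, where comparison with polynomials loses too much. We bound both singular values by electrostatic energies in a strip whose width is of order $h\sqrt s$. We then show that confining a charge to one side of the cut has a definite cost in energy.

**Tradeoff between Nystrom and treecodes.**

COROLLARY 2. *In the setting of Theorem 1, build a tree by median cuts and give each sibling block its own rank-$s$ ID as in §2.2. At every bandwidth,*

$$\|K-\tilde K\|\le\Delta^Ce^{-s/9}\min_{\operatorname{rank}M\le s}\|K-M\|.$$

PROOF. Each sibling block, or its transpose, is a submatrix of the block of a cut. On one level, the error blocks occupy disjoint rows and columns, so their combined norm is the largest of their norms. Apply Theorem 1 and sum over the levels. □

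## 4. EXAMPLES

**Equispaced points.** The base 4 cannot be increased, even by splits that ignore the order of the points.

THEOREM 3. *Let $\mathcal X$ be $N$ equispaced points on a line, with $N$ even, and let $1\le s\le N^{2/3}/2$. Every split into equal halves satisfies*

$$\rho(s)\ge N^{-5}e^{-4D^2/h^2}4^{-s}.$$

**Close pairs at many scales.** Let $s=2r$ and $s\le\Lambda\le s^2$. Set

$$\tau=\Lambda/s^2,\quad \eta=\tau/(4s),\quad a_k=e^{\tau k},\quad \epsilon_k=\eta a_ke^{-\tau k(k-1)},$$

and take

$$B=\{a_0\}\cup\{a_k,\ a_k-\epsilon_k:1\le k\le r\},\qquad A=-B. \tag{5}$$

THEOREM 4. *For even $s\ge10$, the $2s+2$ points in (5) have spread at most $e^\Lambda$. For every $h\ge D$, the cut $(A,B)$ satisfies $\rho(s)\ge s^{-C}e^{-Cs^2/\Lambda}$.*

**Grids.** In higher dimensions the obstruction is elementary.

THEOREM 5. *Let $\mathcal X=\{1,\dots,n\}^d$ with $d\ge2$, and let $h=1$. If both parts of a split contain at least $N/4$ points, then $\rho(s)\ge3^{-d}/2$ for $s<c_dN^{1-1/d}$. Here $c_d>0$ depends only on $d$.*

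### 4.1 Discussion

Consider the worst value of $\rho(s)$ over all bandwidths, cuts and sets on the line of spread at most $\Delta$. By Theorems 1 and 3, it is $e^{-\Theta(s)}$ for $C\log\Delta\le s\le\Delta^{2/3}/4$.

By Theorem 4, it is $e^{-o(s)}$ when $s\to\infty$ through even values and $s=o(\log\Delta)$. The rank at which an exponential gain becomes guaranteed is thus of order $\log\Delta$. In particular, $\Delta^C$ in (4) cannot be replaced by $N^C$.

## 5. CONCLUSIONS

For data on a line with polynomial spread, a treecode beats every global approximation of the same rank $s\ge C\log N$ by a factor exponential in $s$, at all bandwidths. The examples show that this guarantee has the right order and needs both hypotheses on the data. We leave open whether the rate $4^{-s}$ holds at every bandwidth.

## 6. APPENDIX

Rescale so that $h=1$, and put $q=s+1$. For a set $X\subset\mathbb R$ of $q$ points, define

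$$\omega_X(x)=\prod_{x'\in X\setminus\{x\}}|x-x'|,\qquad t(X)=\min_{x\in X}\omega_X(x).$$

For a larger set $A$, let $T(A)$ be the maximum of $t(X)$ over its $q$-point subsets. Then

$$\min_p\max_A|p|\le T(A)\le q\min_p\max_A|p|, \tag{6}$$

where $p$ ranges over monic polynomials of degree $s$. For the left inequality, choose $X$ to maximize the absolute Vandermonde determinant. Each $\omega_X(x)$ is then the maximum modulus on $A$ of such a polynomial. The right inequality follows from the divided-difference bound $1\le\sum_{x\in X}|p(x)|/\omega_X(x)$.

### 6.1 Entries of the inverse

Let $X=\{x_k\}$ and $Y=\{y_l\}$ have $q$ points each, with Vandermonde determinants $V(X)$ and $V(Y)$. Let $U$ be a Haar unitary matrix of order $q$. The HCIZ formula [8] states that

$$\det[e^{x_ky_l}]=\frac{V(X)V(Y)}{\prod_{k=1}^{q-1}k!}\,\mathbb Ee^{\Phi},\qquad \Phi=\sum_{k,l}x_ky_l|U_{kl}|^2.$$

Fix $i,j$ and an independent uniform angle $\theta$. Following [11], define

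$$U'_{kl}=U_{kl}-\frac{U_{kj}U_{il}}{e^{\mathrm i\theta}+U_{ij}},\qquad k\ne i,\ l\ne j.$$

Extend $U'$ to a matrix $\hat U$ of order $q$ by placing $-e^{\mathrm i\theta}$ at $(i,j)$ and zeros in the rest of that row and column. Then $\hat U$ and $U$ agree on the hyperplane $\{v:(Uv)_i=-e^{\mathrm i\theta}v_j\}$, on which the coordinates other than $v_j$ are free. Hence $U'$ is unitary and $\operatorname{rank}(U-\hat U)\le1$. The construction commutes with unitary maps of the rows other than $i$, so $U'$ is Haar distributed.

Put $\Phi_{ij}=\sum_{k\ne i,l\ne j}x_ky_l|U'_{kl}|^2$. By Cramer's rule, the entries of $K(Y,X)^{-1}$ have moduli $1/R_{ij}$, where

$$R_{ij}=\frac{\omega_X(x_i)\omega_Y(y_j)}{s!}\,e^{-(x_i^2+y_j^2)/2}\,\frac{\mathbb Ee^\Phi}{\mathbb Ee^{\Phi_{ij}}}. \tag{7}$$

In particular,

$$q^{-1}\min_{i,j}R_{ij}\le\sigma_q(K(Y,X))\le\min_{i,j}R_{ij}. \tag{8}$$

LEMMA 6. *If $A,B\subseteq\mathcal X\subset\mathbb R$ each have at least $q$ points, then*

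$$q^{-1}e^{-2D^2}\le\frac{s!\,\sigma_q(K(B,A))}{T(A)T(B)}\le N^2e^{2D^2}.$$

PROOF. Translate $\mathcal X$ into $[-D/2,D/2]$. We have $\Phi=\operatorname{tr}(\operatorname{diag}(x)U\operatorname{diag}(y)U^*)$, and the same expression in $\hat U$ equals $\Phi_{ij}+x_iy_j$. The nuclear norm of $U-\hat U$ is at most 2, so $|\Phi-\Phi_{ij}|\le5D^2/4$. Apply (7), (8) and (3). □

### 6.2 Bounds valid at every bandwidth

Set $b=\sqrt{e/q}$ and $g(v)=-\log\tanh|v|$. We need two scalar inequalities for $v>0$:

$$1+2v^2/3\le(v\coth v)^2,\qquad v\coth v\le e^{3v/8}. \tag{9}$$

The first follows from $(v\coth v)^2=v^2+v^2/\sinh^2v$ and $\sinh v\le ve^{v^2/6}$.

For the second, use $v\coth v\le1+v^2/3$ when $v\le9/8$. When $v\ge12/5$, use $\coth v<3e/8$ and $(3e/8)v\le e^{3v/8}$. In between, the convex function $v\coth v$ is less than $1.391$, $2.075$ and $2.440$ at $9/8$, $2$ and $12/5$. On each of the two intervals, it therefore lies below the tangent to $e^{3v/8}$ at the right endpoint.

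LEMMA 7. *Let $q\ge4$, and let $X$ lie to the left of $Y$, with $|X|=|Y|=q$. Write $S(X)=\sum_{x\ne x'}g(b(x-x'))$, summed over ordered pairs. Then*

$$\log\sigma_q(K(Y,X))\le-\frac{S(X)+S(Y)}q+0.51q+3.$$

PROOF. Translate so that $z_k:=-x_k\ge0$ and $y_l\ge0$. Let $\tilde{\mathbb E}$ denote expectation under the density $e^\Phi/\mathbb Ee^\Phi$. Jensen's inequality gives

$$\log(\mathbb Ee^\Phi/\mathbb Ee^{\Phi_{ij}})\le\tilde{\mathbb E}(\Phi-\Phi_{ij}).$$

Under this density, $\theta$ is still uniform and independent of $U$.

Fix $U$ and let $W_{kl}=|U_{kl}|^2$, a doubly stochastic matrix. Expanding in powers of $e^{-\mathrm i\theta}$ gives

$$\mathbb E_\theta|U'_{kl}|^2=W_{kl}+\frac{W_{kj}W_{il}}{1-W_{ij}}.$$

Put $P_{ij}=\sum_{k\ne i}z_kW_{kj}$ and $Q_{ij}=\sum_{l\ne j}y_lW_{il}$. Dropping nonpositive terms, we obtain

$$\mathbb E_\theta(\Phi-\Phi_{ij})\le P_{ij}Q_{ij}+\frac{W_{ij}P_{ij}Q_{ij}}{1-W_{ij}}-\sum_lz_iy_lW_{il}.$$

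We average this over all $q^2$ pairs $(i,j)$. Bars and variances refer to the uniform distributions on the two lists. Set

$$M=\tfrac12(\overline{z^2}+\overline{y^2}),\quad v=\tfrac12(\operatorname{Var}z+\operatorname{Var}y),\quad w=\tfrac1q\sum_{k,l}z_ky_lW_{kl}.$$

The first term averages to at most $\bar z\bar y$, and the last to $-w$. By Cauchy–Schwarz, $P_{ij}^2\le(1-W_{ij})\sum_kz_k^2W_{kj}$, and likewise for $Q_{ij}$. Since $PQ\le(P^2+Q^2)/2$, the middle term averages to at most $M/q$.

The logarithm of the last two factors of (7) thus has average at most $\tilde{\mathbb E}(-\Xi+M/q)$, where $\Xi=M-\bar z\bar y+w$. Since $w\ge0$, we have $\Xi\ge v$. Since $w-\bar z\bar y$ is a covariance, we also have $\Xi\ge M-v$. Hence $M\le2\Xi$, and the average is at most $-(1-2/q)v$.

Bound the minimum in (8) by the geometric mean, and use $1/s!\le b^{2s}$:

$$\log\sigma_q(K(Y,X))\le\sum_{Z\in\{X,Y\}}\Big[\frac1q\sum_{x\ne x'\in Z}\log(b|x-x'|)-\frac{1-2/q}2\operatorname{Var}Z\Big].$$

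By (9), $\log u\le-g(u)+3u/8$ for $u>0$. Sorting $Z$ and applying Cauchy–Schwarz gives

$$\sum_{x,x'\in Z}|x-x'|=2\sum_k(2k-q-1)(x_{(k)}-\bar x)\le2q^2\sqrt{\operatorname{Var}Z/3}.$$

Each bracket is therefore at most $-S(Z)/q$ plus

$$\max_{V\ge0}\Big[\frac34\sqrt{\frac{eqV}3}-\frac{1-2/q}2V\Big]=\frac{3eq}{32(1-2/q)}.$$

Finally, $3e/16<0.51$ and $q/(1-2/q)\le q+4$. □

LEMMA 8. *For every set $Z\subset\mathbb R$ of $q$ points,*

$$\log\sigma_q(K(Z,Z))\ge-2\max_{z\in Z}\sum_{z'\in Z\setminus\{z\}}g(b(z-z'))-2\log q.$$

PROOF. The reproducing kernel Hilbert space of the Gaussian consists of the functions $e^{-x^2/2}F(x)$ with $F$ entire. Its squared norm is $\pi^{-1}\int_{\mathbb C}|F(w)|^2e^{-|w|^2}\,dA$. The diagonal entry of $K(Z,Z)^{-1}$ at $z$ is the least squared norm of a function equal to 1 at $z$ and 0 on the rest of $Z$.

Translate $z$ to 0. For another point $a\in Z$, put $u=a^2/q$ and

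$$f_a(w)=\begin{cases}(1-w/a)e^{aw/q},&u\le1,\\(1-w/a)e^{w/a},&u>1.\end{cases}$$

In the first case,

$$|f_a(w)|^2e^{-|w|^2/q}=\frac{e^u}{a^2}|w-a|^2e^{-|w-a|^2/q}\le\frac{e^u}{eu}\le\coth^2\sqrt{eu}.$$

The last step uses $e^u\le1+2eu/3$ on $[0,1]$ and (9). In the second case, $|(1-\zeta)e^\zeta|^2\le e^{|\zeta|^2}$ bounds the left side by 1.

In both cases $|f_a(w)|^2\le e^{|w|^2/q}e^{2g(ba)}$. The product of these $q-1$ functions has the required values, and its squared norm is at most $q\prod_ae^{2g(ba)}$. Now use $\sigma_q(K(Z,Z))\ge1/\operatorname{tr}K(Z,Z)^{-1}$. □

### 6.3 The energy cost of a cut

The Green function of the strip $\Sigma=\{|\operatorname{Im}w|<\pi/4\}$ with real pole $x$ is $-\log|\tanh(w-x)|$. On the real axis it equals $g(w-x)$.

Let $\alpha$ be a compactly supported signed measure on $\mathbb R$ with bounded density. Write $P^\alpha$ for its Green potential and $\mathcal E(\alpha)=\int P^\alpha d\alpha$ for its energy. Put $\mathcal D(\psi,\chi)=\frac1{2\pi}\int_\Sigma\nabla\psi\cdot\nabla\chi$ and $\mathcal D(\psi)=\mathcal D(\psi,\psi)$. For continuous, compactly supported $\psi\in H^1(\Sigma)$, Green's identity and $\mathcal D(P^\alpha-\psi)\ge0$ give

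$$\int\psi\,d\alpha=\mathcal D(\psi,P^\alpha),\qquad \mathcal E(\alpha)\ge2\int\psi\,d\alpha-\mathcal D(\psi). \tag{10}$$

LEMMA 9. *Let $\mu,\nu$ be compactly supported probability measures with bounded densities, with $\mu$ supported to the left of $\nu$. There is a probability measure $\zeta\le\mu+\nu$ such that $m=\max P^\zeta$ satisfies*

$$\mathcal E(\mu)+\mathcal E(\nu)\ge2m+2a-\frac{8a^2}{\pi\sqrt3}\qquad\text{for every }0<a<m.$$

PROOF. *The measure.* Let $\zeta$ minimize $\mathcal E$ among probability measures bounded by $\mu+\nu$. It exists by weak compactness. Put $P=P^\zeta$, which is continuous, and $\xi=\mu+\nu-\zeta$, which has mass one.

Moving mass from $\zeta$ to $\xi$ cannot lower the energy, so $\max_{\operatorname{supp}\zeta}P\le\min_{\operatorname{supp}\xi}P$. By the maximum principle, the left side is $m$. Hence $P=m$ on $\operatorname{supp}\xi$. Expanding the squares gives

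$$\mathcal E(\mu)+\mathcal E(\nu)-2m=\mathcal E(\mu-\zeta)+\mathcal E(\nu-\zeta). \tag{11}$$

*Conformal coordinates.* In the upper half of $\Sigma$, define

$$H(w)=-\int\log\tanh(w-x)\,d\zeta(x)=P(w)-\mathrm i\Theta(w),$$

with arguments in $(0,\pi)$. The derivative $H'(w)=-\int2\,d\zeta(x)/\sinh(2w-2x)$ has positive imaginary part. Integrating it along segments shows that $H$ is injective.

On the real axis, $\Theta(x)=\pi\zeta((x,\infty))$. Let $\theta_0$ be its value at a point separating the supports of $\mu$ and $\nu$. Extend $\Theta$ evenly to the lower half of $\Sigma$.

*Test functions.* With $\lambda=\sqrt3/a$, set

$$u=(P-m+a)_+,\qquad v=u\,e^{-\lambda|\Theta-\theta_0|}.$$

Let $\psi_1=u$ where $\Theta\ge\theta_0$, and $\psi_1=2v-u$ elsewhere. Let $\psi_2=2v-\psi_1$. These are Lipschitz functions of $(P,\Theta)$. They have compact support because $a<m$ and $P$ tends to zero at the boundary and at infinity. They are therefore admissible in (10).

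We have $\psi_1=u$ on $\operatorname{supp}\mu$, $\psi_2=u$ on $\operatorname{supp}\nu$, and $u=a$ on $\operatorname{supp}\xi$. Consequently,

$$\int\psi_1\,d(\mu-\zeta)+\int\psi_2\,d(\nu-\zeta)=a+\int(u-2v)\,d\zeta=a+\mathcal D(u-2v,u).$$

The last equality uses (10), since $u-2v$ vanishes where $u=0$, and $\nabla P=\nabla u$ elsewhere. Also, $\mathcal D(\psi_1)+\mathcal D(\psi_2)=\mathcal D(u)+\mathcal D(u-2v)$. By (10), the right side of (11) is at least

$$2a+2\mathcal D(u-2v,u)-\mathcal D(u)-\mathcal D(u-2v)=2a-4\mathcal D(v).$$

The Dirichlet integral is conformally invariant, $H$ is injective, and $0\le u\le a$. Thus

$$\mathcal D(v)\le\frac1\pi\int_0^a\!\int_{\mathbb R}(1+\lambda^2u^2)e^{-2\lambda|\theta|}\,d\theta\,du=\frac{2a^2}{\pi\sqrt3}.\qquad\square$$

### 6.4 Proof of the first bound in Theorem 1

We may assume that both sides of the cut have at least $q$ points, since otherwise $\rho(s)=0$. We may also assume $q\ge4$, since $\rho\le1$ and $\Delta\ge2$. By (3), choose $q$-point sets $X\subseteq A$ and $Y\subseteq B$ with $\sigma_q(G)\le N^2\sigma_q(K(Y,X))$.

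We will use

$$0\le g(u)-g(u')\le\log(u'/u),\qquad 0<u\le u'. \tag{12}$$

**Upper bound for $G$.** Spread mass $1/q$ uniformly over the interval of length $b\delta/q$ centered at each point of $bX$. Call the result $\mu$, and define $\nu$ from $bY$ in the same way.

Distances between different intervals shrink by at most the factor $1-1/q$. By (12), the mean of $g$ within one interval is at most $g(b\delta)+\log q+3/2$. Therefore

$$q^2\mathcal E(\mu)\le S(X)+q\big(g(b\delta)+\log q+5/2\big),$$

and likewise for $\nu$. Lemma 7 gives

$$\log\sigma_q(G)\le-q\big(\mathcal E(\mu)+\mathcal E(\nu)\big)+2g(b\delta)+0.51q+C\log\Delta. \tag{13}$$

**Lower bound for $K$.** Take $\zeta$ and $m$ from Lemma 9. For $k=1,\dots,q$, mark the interval in which the distribution function of $q\zeta$ first reaches $k$. Each interval has $q\zeta$-mass at most one, so the marked intervals are distinct. Their centers form a set $bZ$ with $Z\subseteq X\cup Y$.

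The counting function of $bZ$ differs from the distribution function of $q\zeta$ by at most 2. For $z\in Z$, let $f(x)=g(\max\{|x-bz|,b\delta\})$. By (12), its total variation on the convex hull of the intervals is at most $2\log(2\Delta)$. Integration by parts gives

$$g(b\delta)+\sum_{z'\ne z}g(b(z-z'))=\sum_{z'\in Z}f(bz')\le q\int f\,d\zeta+4\log(2\Delta).$$

Since $\int f\,d\zeta\le P^\zeta(bz)\le m$, Lemma 8 yields

$$\log\sigma_q(K)\ge-2qm+2g(b\delta)-C\log\Delta. \tag{14}$$

**The case $m>0.49$.** Lemma 9 with $a=0.49$ gives $\mathcal E(\mu)+\mathcal E(\nu)\ge2m+0.626$. Subtracting (14) from (13),

$$\log\rho(s)\le-0.116q+C\log\Delta.$$

**The case $m\le0.49$.** Let $x,y\ge0$ be the distances of a source and a target from the cut. Their entry in $G$ is $e^{-(x^2+y^2)/2}e^{-xy}$. For $u\ge0$, the Laguerre polynomials satisfy [14]

$$e^{-u}=\tfrac23\sum_{k\ge0}3^{-k}L_k(2u),\qquad |L_k(2u)|\le e^u.$$

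Put $u=xy$ and keep the first $s$ terms. The resulting matrix has rank at most $s$. Since $xy\le(x^2+y^2)/2$, its entrywise error is at most $3^{-s}$. Hence $\sigma_q(G)\le N3^{-s}$. Together with (14) and $g\ge0$, this gives

$$\log\rho(s)\le-(\log3-0.98)s+C\log\Delta.$$

Both rates exceed $1/9$. □

### 6.5 Proof of the second bound in Theorem 1

We use three standard facts about logarithmic capacity [13]. An interval of length $L$ has capacity $L/4$. A monic polynomial $p$ of degree $n$ satisfies $\max_E|p|\ge(\operatorname{cap}E)^n$. It also satisfies $\operatorname{cap}p^{-1}(E)=(\operatorname{cap}E)^{1/n}$.

The next inequality is of a classical type (compare [4]), and we claim no novelty for it.

LEMMA 10. *If $E_1,E_2$ are finite unions of nondegenerate compact intervals and $E_1$ lies to the left of $E_2$, then $\operatorname{cap}(E_1\cup E_2)\ge\operatorname{cap}E_1+\operatorname{cap}E_2$.*

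PROOF. Let $\mu_F$ denote the equilibrium measure of $F$, and $g_F$ its Green function with pole at infinity. Here $\mathcal D$ is taken over the plane. For $F\subseteq F'$, the logarithmic energy of $\mu_{F'}-\mu_F$ equals both $\mathcal D(g_F-g_{F'})$ and $\log(\operatorname{cap}F'/\operatorname{cap}F)$.

Let $E=E_1\cup E_2$ and $c=\operatorname{cap}E$. On the upper half-plane, $H(w)=\int\log(w-x)\,d\mu_E(x)-\log c$ is injective, because $\operatorname{Im}H'<0$. Its values satisfy $\operatorname{Re}H>0$ and $0<\operatorname{Im}H<\pi$. So $J=2c\cosh H$ maps the upper half-plane injectively into itself.

On $E$, we have $J(x)=2c\cos(\pi\mu_E((x,\infty)))$. Thus $J$ carries $\mu_E$ to $\mu_I$, where $I=[-2c,2c]$. It maps $E_1$ and $E_2$ onto adjacent intervals $I_1$ and $I_2$ whose union is $I$.

Put $a=\log(c/\operatorname{cap}I_1)>0$ and $\psi=(g_{I_1}-g_I)\circ J$, extended evenly. This bounded function vanishes on $E_1$. It satisfies $\int\psi\,d\mu_E=a$ and, by conformal invariance, $\mathcal D(\psi)\le a$. Green's identity and Cauchy–Schwarz give

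$$a^2=\Big(\int\psi\,d(\mu_E-\mu_{E_1})\Big)^2\le a\log(c/\operatorname{cap}E_1).$$

Hence $\operatorname{cap}E_1\le\operatorname{cap}I_1$. The same holds for $E_2$, and $\operatorname{cap}I_1+\operatorname{cap}I_2=c$. □

Again assume $|A|,|B|\ge q$. Choose $X\subseteq A$ with $t(X)=T(A)$, and let $p_X$ be the monic polynomial with roots $X$. Set

$$\lambda=T(A)\delta/(4q),\qquad E_1=p_X^{-1}([-\lambda,\lambda]).$$

At distance $\delta/(2q)$ from a root, $|p_X|\ge\frac\delta{2q}T(A)(1-\frac1{2q})^s>\lambda$. So $E_1$ consists of $q$ real intervals, each within that distance of a root. Since $\operatorname{cap}E_1\le D$,

$$(\operatorname{cap}E_1)^s=\frac{\lambda}{2\operatorname{cap}E_1}\ge\frac{T(A)}{8q\Delta}.$$

At a point of $E_1$, the Lagrange basis polynomial of the nearest root has modulus at most 2. Each of the others has modulus at most $1/(2q)$. Therefore $\max_{E_1}|p|\le3\max_X|p|$ whenever $\deg p\le s$.

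Define $E_2$ from $B$ in the same way. By (6), Lemma 10 and the arithmetic–geometric mean inequality,

$$9T(\mathcal X)^2\ge(\operatorname{cap}E_1+\operatorname{cap}E_2)^{2s}\ge\frac{4^sT(A)T(B)}{(8q\Delta)^2}.$$

Apply Lemma 6 to $G$ and to $K$. □

### 6.6 Proofs of the lower bounds

On the line, Lemma 6 gives

$$\rho(s)\ge\frac{e^{-4D^2}}{qN^2}\,\frac{T(A)T(B)}{T(\mathcal X)^2}. \tag{15}$$

PROOF OF THEOREM 3. The Chebyshev polynomial and (6) give $T(\mathcal X)\le2q(D/4)^s$.

Put $M=N/2$. For the uniform distribution on $M$ points with spacing $\delta$, the least mean square of a monic polynomial of degree $s$ is [5]

$$\prod_{k=1}^s\frac{\delta^2k^2(M^2-k^2)}{4(4k^2-1)}\ge\Big(\frac{M\delta}4\Big)^{2s}\Big(1-\frac{s^3}{M^2}\Big)\ge\frac12\Big(\frac D8\Big)^{2s}.$$

The increasing bijection from these points to $A$ does not decrease any distance. By (6), $T(A)^2\ge\frac12(D/8)^{2s}$, and likewise for $B$. Substitute in (15) and use $8q^3\le N^3$. □

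PROOF OF THEOREM 4. We have $D=2e^{\tau r}$ and $\delta\ge\eta e^{-\tau r(r-2)}$. Thus $\Delta\le8s^2e^{\Lambda/4}\le e^\Lambda$. The ratio of the quantities $T$ in (15) is invariant under scaling, so we compute it in the coordinates of (5).

Say that $\pm a_k$ and $\pm(a_k-\epsilon_k)$ have *scale* $k$. Consider points of scales $k$ and $l$, and put $j=|k-l|$. Their distance divided by $\max(a_k,a_l)$ is at most $1+e^{-\tau j}$. If $j\ge1$, it is at least $(1-\eta)(1-e^{-\tau j/2})$.

For a fixed point, each $j$ occurs at most eight times. The product of these correction factors therefore lies between $e^{-C/\tau}$ and $e^{C/\tau}$.

Put $\Pi=\prod_{l=1}^ra_l^2$. The gaps $\epsilon_k$ were chosen so that

$$\epsilon_ka_k^{2k-1}\prod_{l>k}a_l^2=\eta\Pi. \tag{16}$$

Up to the correction factors, $\omega_B$ equals $\Pi$ at $a_0$ and equals (16) at scale $k\ge1$. Hence $T(A)=T(B)\ge e^{-C/\tau}\eta\Pi$.

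Now let $Z\subseteq\mathcal X$ have $2r+1$ points. Suppose first that it contains a close pair, meaning two points of equal scale and sign. Take such a pair at the largest possible scale $k$. Every higher scale contributes at most two points to $Z$. At a member of the pair, $\omega_Z$ is then at most

$$e^{C/\tau}\epsilon_ka_k^{2r-1}\prod_{l>k}(a_l/a_k)^2=e^{C/\tau}\eta\Pi.$$

If $Z$ has no close pair, every scale contributes at most two points. So $Z$ contains a point of scale 0, where $\omega_Z\le e^{C/\tau}\Pi$.

In both cases $t(Z)\le e^{C/\tau}\Pi$, so the same bound holds for $T(\mathcal X)$. Apply (15), using $\eta\ge1/(4s^2)$ and $h\ge D$. □

PROOF OF THEOREM 5. A split of the grid with both parts of size at least $N/4$ cuts at least $n^{d-1}$ unit edges [3]. Choose $R=R(d)$ so that $\sum_{v\in\mathbb Z^d,\|v\|\ge R}e^{-\|v\|^2/2}\le0.1$. Greedy selection gives at least $c_dn^{d-1}$ cut edges at mutual distance at least $R$.

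Their endpoints define a square submatrix of $G$ with diagonal entries $e^{-1/2}>0.6$. Its off-diagonal row and column sums are at most $0.1$, so all its singular values exceed $1/2$. On the other hand, $\|K\|\le(\sum_{k\in\mathbb Z}e^{-k^2/2})^d\le3^d$. □
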